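# Sheared and interlaced histograms: optimal rates for an average of $M$ histograms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest mean integrated squared error attainable by a weighted average of $M$ histograms, on partitions chosen independently of the sample, is studied for densities on $\mathbb R^d$ with Lipschitz gradient. With independent partitions or axis-parallel cells, a fixed $M$ leaves the histogram rate $n^{-2/(d+2)}$ unchanged. It is shown that jointly designed partitions improve it. For $d\ge2$, an average of $d+1$ sheared regular grids converges faster than any single histogram. A bounded number of grids comes arbitrarily close to the exponent $4/(d+5)$, which no bounded number of convex partitions can exceed. Beyond a polylogarithmic number of grids, the optimal risk is $n^{-4/(d+4)}+(nM^{3/2})^{-4/(d+5)}$ up to logarithms. For unrestricted cells, the optimal risk is determined up to constants for every $M$. On the line it is $n^{-7/9}$ for two histograms, against $n^{-2/3}$ for one and $n^{-4/5}$ for a kernel estimator.

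*Keywords:* Histogram; Density estimation; Ensemble methods; Average shifted histograms; Minimax rates

## 1. Introduction

Ensemble methods such as Bagging and Random Forests (Breiman, 1996, 2001) rest on the idea that an average of crude estimators can be much better than each of them. In density estimation, the simplest instance is the average shifted histogram (*ASH*) of Scott (1985). Bourel et al. (2014) drew the shifts at random (*RASH*). In their simulations the error falls with the number $M$ of histograms and then levels off. Their theorems concern a single shifted histogram on the line, so they do not measure this gain, and the multivariate theory was left open.

Later work measured the gain for particular schemes with independent partitions. See Arlot and Genuer (2014), Mourtada et al. (2020) and O'Reilly and Tran (2021) for regression, and Hang (2019) for densities. Hang reaches the kernel rate, up to a logarithm, with $n^{2/(d+4)}$ randomly rotated, stretched and shifted grids. In all these results the rate improves only if $M$ grows with $n$.

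We ask instead how accurate an average of $M$ histograms can be when the partitions and the nonnegative weights are designed together, before the data are seen. We give two constructions, and lower bounds that hold for every design in the corresponding class. The main finding is that a fixed number of histograms can improve the exponent of convergence, by an amount that depends on the shapes allowed for the cells.

Some ingredients have precedents. Thin convex cells improve piecewise constant approximation when they are adapted to the function (Davydov et al., 2019). Several anisotropic partitions are combined with signed weights by Griebel et al. (1992), and with free polynomial coefficients by Davydov and Rabarison (2014). Here the cells know nothing about the density, their heights are empirical frequencies, and no weight is negative. Disconnected, interlaced cells appear in multiple description quantization (Vaishampayan, 1993). We center such cells using the polynomial reproduction property of box splines (de Boor et al., 1993).

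Section 2 fixes the setting and reviews the classical averages. Section 3 describes the two constructions, and Section 4 states the rates, which are compared in Section 5. The Appendix contains the proofs.

## 2. Some averaged histogram estimators

### 2.1. Histograms and their averages

Let $Q=[-1/2,1/2]^d$. The sample $X_1,\dots,X_n$ is i.i.d. with density $f\in\mathcal F$. Here $\mathcal F$ is the class of densities on $\mathbb R^d$ that vanish outside some translate of $4Q$ and have an $L$-Lipschitz gradient, with $L\ge L_0(d)$ fixed. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and $L$ unless a subscript says otherwise. We assume $n\ge n_0(d,L)$ and write $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$.

A *design* consists of $M$ partitions of $\mathbb R^d$ into Borel cells of finite positive volume, and weights $w_m\ge0$ with sum one. It may be random, but it is independent of the sample. Let $A_m(x)$ be the cell of the $m$th partition containing $x$. The estimator is

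$$
\widehat f(x)=\frac1n\sum_{i=1}^nK(x,X_i),\qquad K=\sum_{m=1}^Mw_mK_m,\qquad K_m(x,y)=\frac{\mathbb 1\{x\in A_m(y)\}}{|A_m(y)|}.
$$

Its *risk* is $\sup_{f\in\mathcal F}\mathbb E\|\widehat f-f\|^2$. We denote by $R_{\rm all}(n,M)$ the infimum of the risk over all designs. The following restricted infima are also considered:

- $R_{\rm conv}$: the cells are convex, as in any tree with oblique splits.
- $R_{\rm grid}$: each partition is a *regular grid*, that is, an affine image of the unit cubic grid.
- $R_{\rm box}$: the cells are axis-parallel boxes of arbitrary sizes.
- $R_{\rm eq}$: the weights are equal and the cells are arbitrary.
- $R_{\rm iid}$: the weights are equal and the partitions are i.i.d., with arbitrary cells.

The benchmark is the minimax rate $r_n=n^{-4/(d+4)}$, attained by kernel estimators.

### 2.2. Random and deterministic shifts

Let $c_m(x)$ be the centroid of $A_m(x)$. The first order bias of $\widehat f$ is $\nabla f\cdot u$, where

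$$
u(x)=\sum_mw_m\big(c_m(x)-x\big)
$$

is the *centroid error*. A regular grid is given by $d$ affine forms $\ell_1,\dots,\ell_d$, its cells being the level sets of $(\lfloor\ell_1\rfloor,\dots,\lfloor\ell_d\rfloor)$. Its edges $\xi_1,\dots,\xi_d$ form the basis dual to the gradients of the forms, and

$$
c(x)-x=\sum_{i=1}^ds(\ell_i(x))\,\xi_i,\qquad s(t)=\tfrac12-(t-\lfloor t\rfloor). \tag{1}
$$

Consider cubes of side $h$ and equal weights. *RASH* with uniform shifts has $\mathbb E|u(x)|^2=dh^2/(12M)$. The shifts $(mh/M)(1,\dots,1)$ give $|u|\le\sqrt d\,h/(2M)$, because $\sum_{m=1}^Ms(t+m/M)=s(Mt)$. This is *ASH* when $d=1$, and the diagonal arrangement of Albus (1975) in general. In both cases a fixed $M$ reduces $u$ only by a constant factor.

## 3. The sheared and interlaced histogram algorithms

Both constructions use the same idea. A histogram with a small weight $w$ can cancel a centroid error of size $h$ if its cells extend over a distance $h/w$. This costs a second order bias $h^2/w$. Its variance is multiplied by $w^2$, so it can afford fine cells.

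### 3.1. Random average sheared histogram

Let $d\ge2$ and $p=d-1$, and write $x=(y,t)\in\mathbb R^p\times\mathbb R$. We call $y$ horizontal and $t$ vertical. By (1), each family of parallel faces contributes one sawtooth to $u$. We cancel its horizontal part with a second grid that has the same family of faces and is sheared in the opposite direction. The vertical part is made small by flattening all the cells. Fig. 1 gives the procedure.

> **Parameters:** integers $k,N\ge1$, and $0<\gamma\le1/(4d^2)$, $0<\delta\le h\le1$. Put $a_0=1$ and $a_j=\gamma a_{j-1}^{3/2}$. Each occurrence of $\theta$ is a new independent uniform variable on $[0,1]$.
>
> 1. Take unit vectors $v_1,\dots,v_d\in\mathbb R^p$ with $v_i\cdot v_l=-1/p$ for $i\ne l$. The root grid has weight $1$ and forms $\ell_i=t+(p/d)\,v_i\cdot y+\theta$. The pairs of level $0$ are $(\ell_i,v_i)$.
> 2. For $j=1,\dots,k$ and each pair $(\ell,v)$ of level $j-1$, for which $|v|=a_{j-1}$:
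>    - (a) Fix a nonrandom orthonormal basis $b_1,\dots,b_p$ of $\mathbb R^p$ with $b_i\cdot v=a_{j-1}/\sqrt p$.
>    - (b) Put $\ell_i'=b_i\cdot(y+\ell v/a_j)+\theta$, and add the grid $(\ell,\ell_1',\dots,\ell_p')$ with weight $a_j$.
>    - (c) Record the pairs $(\ell_i',a_jb_i)$ at level $j$.
> 3. Map all the grids by $(y,t)\mapsto(hy,\delta t)$, and then by one uniform random rotation. Normalize the weights and average the histograms.
> 4. Output the mean of $N$ independent repetitions of steps 1–3 on the same sample.

**Fig. 1.** Averaging histograms on sheared grids.

### 3.2. Interlaced histograms

This construction works like a vernier scale. We describe it on the line. In $\mathbb R^d$, each partition is replaced by its $d$-fold product.

Let $M\ge2$. Take positive weights $w=(w_m)$ with sum one, and a lattice $\Lambda=\prod_mh_m\mathbb Z$ such that $w\cdot\Lambda=\tau\mathbb Z$ for some $\tau>0$. Put

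$$
E=\{z\in\mathbb R^M:w\cdot z=0\},\qquad \pi z=z-(w\cdot z)(1,\dots,1)\in E.
$$

Let $\lambda^1,\dots,\lambda^{M-1}$ be a basis of $\Lambda\cap E$, and normalize Lebesgue measure on $E$ so that this lattice has covolume one. Let $\varphi$ be the continuous density on $E$ of

$$
\sum_{k<M}U_k\lambda^k+\sum_{l\le M}T_l\,\pi(h_le_l). \tag{2}
$$

Here $(e_l)$ is the standard basis, the $U_k$ are uniform on $[-1/2,1/2]$, the $T_l$ are triangular on $[-1,1]$, and all are independent.

For each $t\in\tau\mathbb Z$, cut the interval of length $\tau$ centered at $t$ into sets $J_z$, indexed by the $z\in\Lambda$ with $w\cdot z=t$. Each $J_z$ is symmetric about $t$ and has measure $\tau\varphi(\pi z)$. The cells of the $m$th partition are

$$
\bigcup_{z\in\Lambda:\ z_m=a}J_z,\qquad a\in h_m\mathbb Z .
$$

Each cell can be taken to be a finite union of intervals. Lemma 3 shows that the construction is well defined and that this cell has centroid exactly $a$.

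## 4. Asymptotic results

### 4.1. Independent partitions and axis-parallel cells

The two schemes of Section 2.2 cannot be improved within their classes.

**Proposition 1.** *For all $d,M\ge1$,*

$$
R_{\rm iid}(n,M)\asymp r_n+(nM^{d/2})^{-2/(d+2)},\qquad R_{\rm box}(n,M)\asymp r_n+(nM^{d})^{-2/(d+2)} .
$$

### 4.2. Regular grids and convex cells

**Theorem 1** (*A bounded number of convex partitions*). *Let $d\ge2$.*

(i) *For $k\ge1$ and $\eta_k=1/(4(3/2)^k-3)$,*
$$
R_{\rm grid}(n,1+d^k)\le C_k\,n^{-4/(d+5+(d-1)\eta_k)} .
$$

(ii) *For every $M\ge1$,*
$$
R_{\rm conv}(n,M)\ge c\,(nM^2)^{-4/(d+5)} .
$$

**Remark 1.** With $k=1$, an average of $d+1$ regular grids has rate $n^{-6/(2d+7)}$. In the plane, three grids give $n^{-6/11}$, whereas one histogram gives $n^{-1/2}$. The supremum of the exponents attainable with boundedly many convex partitions is exactly $4/(d+5)$. This is the kernel exponent in dimension $d+1$.

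**Theorem 2** (*Optimal rate for regular grids*). *Let $d\ge2$ and*
$$
\psi(n,M)=r_n+(nM^{3/2})^{-4/(d+5)} .
$$
*Then $R_{\rm grid}(n,M)\ge c\,\psi(n,M)$ for every $M$. If $M\ge(\log n)^C$, the algorithm of Fig. 1 gives $R_{\rm grid}(n,M)\le(\log n)^C\psi(n,M)$.*

### 4.3. Arbitrary cells

Put $q=2+4/d$, $S_0=0$ and $S_M=1+q+\dots+q^{M-1}$.

**Theorem 3** (*Exact rate for every $M$*). *Let $d\ge1$.*

(i) *Uniformly in $M\ge1$,*
$$
R_{\rm all}(n,M)\asymp n^{-4/(d+4+d/S_M)} .
$$

(ii) *With constants that may depend on $M$,*
$$
R_{\rm eq}(n,M)\asymp_M n^{-4/(d+4+d/M)} .
$$

*For $M\ge2$, both rates are attained by nonrandom interlaced histograms.*

**Remark 2.** On the line, the optimal exponents for $M=1,2,3$ are $2/3$, $7/9$ and $43/54$. With equal weights they are $2/3$, $8/11$ and $3/4$. In every dimension, $R_{\rm all}(n,M_n)=O(r_n)$ if and only if $M_n\ge\log_q\log n-O(1)$.

**Remark 3.** The lower bounds use only translates of $d+1$ fixed $C^\infty$ densities. Assuming more smoothness therefore does not improve any of these rates.

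## 5. Comparison of the methods

Table 1 summarizes the results. If independent partitions need $M_*$ histograms to reach the kernel rate, then coupled boxes need $M_*^{1/2}$, regular grids need about $M_*^{1/3}$, and arbitrary cells need a number of order $\log\log M_*$.

**Table 1.** Best exponent for fixed $M$, and order of the number of histograms needed to reach $r_n$. Starred entries ignore logarithmic factors in $M$ and in the risk.

| Partitions | Exponent for fixed $M$ | Number needed |
|---|---|---|
| Independent | $2/(d+2)$ | $n^{2/(d+4)}$ |
| Axis-parallel boxes | $2/(d+2)$ | $n^{1/(d+4)}$ |
| Regular grids, $d\ge2$ | tends to $4/(d+5)$ as $M\to\infty$ | $n^{2/(3(d+4))}$ (∗) |
| Convex cells, $d\ge2$ | tends to $4/(d+5)$ as $M\to\infty$ | between $n^{1/(2(d+4))}$ and $n^{2/(3(d+4))}$ (∗) |
| Arbitrary cells | $4/(d+4+d/S_M)$ | $\log_q\log n+O(1)$ |

The comparison is asymptotic. The constants have not been optimized, and no simulations are reported.

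## 6. Conclusion

Averaging can improve the rate of convergence of histograms even when the number of members stays fixed, the weights are positive and the partitions ignore the data. Ordinary regular grids suffice for this in dimension two or more. The optimal dependence on $M$ is obtained up to constants for arbitrary cells, for boxes and for independent partitions. For regular grids it is obtained up to logarithms once $M\ge(\log n)^C$.

Two questions remain open within this setting. One is the exact exponent for a given small number of regular grids. The other is whether general convex cells improve on the factor $M^{3/2}$, since Theorem 1 only excludes going beyond $M^2$. Partitions learned from the sample are not covered by our lower bounds.

## Appendix

Let $\Pi_m$ be the operator with kernel $K_m$. It is the orthogonal projection onto the functions that are constant on the cells of the $m$th partition. We discard partitions of weight zero and write $K$ also for the operator $\sum_mw_m\Pi_m$.

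### A.1. Upper bounds

**Lemma 1.** *Suppose that the cells of the $m$th partition have diameter at most $D_m$ and volume at least $V_m$, where $D_m,V_m,w_m$ are nonrandom. Then the risk is at most*

$$
C\sup_x\mathbb E|u(x)|^2+C\Big(\sum_mw_mD_m^2\Big)^2+\frac1n\sup_y\mathbb E\|K(\cdot,y)\|^2,
$$

*and $\|K(\cdot,y)\|\le\sum_mw_mV_m^{-1/2}$.*

**Proof.** By Taylor's formula, $\Pi_mf(x)-f(x)-\nabla f(x)\cdot(c_m(x)-x)$ is bounded by $LD_m^2/2$. If $D_m\le1$, it vanishes outside a translate of $6Q$. If $D_m>1$, its norm is at most $2\|f\|+D_m\|\nabla f\|$. In both cases its norm is at most $CD_m^2$, which gives the two bias terms.

Given the design, the integrated variance is at most $n^{-1}\int\|K(\cdot,y)\|^2f(y)\,dy$. The last claim is the triangle inequality. □

**Proof of the upper bounds in Proposition 1.** For the schemes of Section 2.2, Lemma 1 gives $C(h^2/M^a+h^4+1/(nh^d))$, with $a=1$ for random shifts and $a=2$ for diagonal shifts. Take $h=\min\{n^{-1/(d+4)},(M^a/n)^{1/(d+2)}\}$. □

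**Lemma 2.** *The estimator of Fig. 1 uses at most $N(1+d^k)$ grids, and its risk is at most*

$$
C\left[\frac{(\delta+p^ka_kh)^2}{N}+\frac{h^4}{\gamma^2}+\frac1{nNh^p\delta}+\frac{\log(2/(\delta a_k))}{nh^d}\right].
$$

*For $N=1$ the last term can be omitted.*

**Proof.** Step 2 adds $dp^{j-1}$ grids at level $j$, and $\sum_{j=1}^kdp^{j-1}\le d^k$. We first study one repetition before step 3. Note that $a_j\le\gamma^j$ and $p\sqrt\gamma\le1/2$.

*Geometry.* Put $\sigma_j=p^{j/2}a_j\le2^{-j}$. By induction, the form in a pair of level $j$ is
$$
(t+\alpha\cdot y)/\sigma_j+\text{constant},\qquad|\alpha|\le2 .
$$
Indeed $|\alpha|\le1$ at level $0$, and step 2(b) replaces $\sigma_{j-1}$ by $\sigma_j$ and $\alpha$ by $\alpha+\sigma_jb_i$.

For a grid added at level $j$, the pair $(y,\ell)$ is therefore a system of affine coordinates, and
$$
y=\sum_i\ell_i'b_i-\ell v/a_j+\text{constant}. \tag{3}
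$$
Its cells have volume $1$ in these coordinates, and hence volume $V=\sigma_{j-1}\ge a_{j-1}$ in the coordinates $(y,t)$. By (3) and $t=\sigma_{j-1}\ell-\alpha\cdot y+\text{constant}$, their diameter is $D\le Ca_{j-1}/a_j$. With $w=a_j$ we get
$$
wD\le Ca_{j-1},\qquad wD^2\le Ca_{j-1}^{1/2}/\gamma,\qquad wV^{-1/2}\le\gamma a_{j-1}.
$$
The root grid has edges $(v_i,1/d)$. Summing over all grids gives
$$
1\le\sum w\le C,\qquad\sum wD\le C,\qquad\sum wD^2\le C/\gamma,\qquad\sum wV^{-1/2}\le C. \tag{4}
$$

*Cancellation.* By (1), the root contributes $\sum_is(\ell_i)v_i$ to the horizontal part of the unnormalized centroid error. By (3), the grid attached to $(\ell,v)$ contributes
$$
-s(\ell)v+\sum_is(\ell_i')\,a_jb_i .
$$
The sum telescopes to $\sum s(\ell)v$ over the pairs of level $k$, which has length at most $dp^ka_k$. The vertical part is at most $\sum wD\le C$.

Step 3 multiplies the horizontal part by $h$, the vertical part by $\delta$, the diameters by at most $h$, and the volumes by $h^p\delta$. After normalization, one repetition thus satisfies
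$$
|u|\le C(\delta+p^ka_kh),\qquad\sum wD^2\le Ch^2/\gamma,\qquad\|K(\cdot,z)\|^2\le C/(h^p\delta)
$$
for every $z\in\mathbb R^d$. Lemma 1 now settles the case $N=1$.

*Repetitions.* Every form has a uniform phase, so $\mathbb Eu(x)=0$ by (1). Averaging $N$ repetitions therefore divides $\mathbb E|u(x)|^2$ by $N$. It also gives
$$
\mathbb E\|K(\cdot,z)\|^2\le\frac C{Nh^p\delta}+\|\mathbb EK(\cdot,z)\|^2 .
$$
Fix one grid, and let $\sigma=\sigma_{j-1}$ if it was added at level $j$, or $\sigma=1$ for the root. Its cells have volume at least $ch^p\delta\sigma$. They lie in slabs of width at most $\delta\sigma$, whose common normal $\nu$ is uniform on the sphere. Consequently
$$
\mathbb EK_m(x,z)\le\frac{C\,\mathbb P(|\nu\cdot(x-z)|\le\delta\sigma)}{h^p\delta\sigma}\le\frac{C}{h^p\max(\delta\sigma,|x-z|)} .
$$
This function of $x$ has integral one, so the integral of its square over $|x-z|>h$ is at most $Ch^{-d}$. Over $|x-z|\le h$, polar coordinates give at most $Ch^{-d}\log(2h/(\delta\sigma))$. Since $\sigma\ge a_k$, convexity of the squared norm and Lemma 1 finish the proof. □

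**Proof of Theorem 1(i).** The recursion gives $a_k=\gamma^{2(3/2)^k-2}$. Take
$$
N=1,\quad\varepsilon=n^{-2/(d+5+p\eta_k)},\quad\gamma=\varepsilon^{\eta_k},\quad h=\sqrt{\gamma\varepsilon},\quad\delta=\varepsilon .
$$
These values are admissible for large $n$, and the remaining $n$ are absorbed in $C_k$. We have $a_kh=\varepsilon$, $h^2/\gamma=\varepsilon$ and $1/(nh^p\delta)=\varepsilon^2$. Lemma 2 gives a risk of at most $C_k\varepsilon^2$. □

**Proof of the upper bound in Theorem 2.** Take $\gamma=1/(4d^2)$ and the least $k$ with $a_k\le n^{-2}$. Then $k\le C\log\log n$, $a_k\ge\gamma n^{-3}$ and $p^ka_k\le a_k^{1/2}\le1/n$. Put
$$
N=\lfloor M/(1+d^k)\rfloor,\quad\varepsilon^2=\max\{r_n,(nN^{3/2})^{-4/(d+5)}\},\quad h=\sqrt\varepsilon,\quad\delta=\min\{h,\varepsilon\sqrt N\}.
$$
The first three terms of Lemma 2 are at most $C\varepsilon^2$, and the fourth is at most $C\varepsilon^2\log n$. Finally, $N\ge M/(\log n)^C$. □

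**Lemma 3.** *The partitions of Section 3.2 are well defined, and $|u|\le\tau/2$. The cells of the $m$th partition have measure $h_m$ and diameter at most*
$$
\tau+\sum_k|\lambda^k_m|+2h_m+2\sum_lw_lh_l .
$$

**Proof.** The first sum in (2) is uniform on a fundamental domain of $\Lambda\cap E$. Hence the values of $\varphi$ on any coset of this lattice add up to one. The points $\pi z$ with $z\in\Lambda$ and $w\cdot z=t$ form such a coset, so the sets $J_z$ fill their interval.

Fix $m$. The vectors $\pi(h_le_l)$, $l\ne m$, form a basis of $E$. Let $\Gamma$ be the lattice they generate. The triangular density $T$ satisfies
$$
\sum_{i\in\mathbb Z}T(x+i)=1,\qquad\sum_{i\in\mathbb Z}(x+i)T(x+i)=0
$$
for every $x$. In this basis, $\varphi$ is a constant multiple of a product of triangular densities, convolved with a centered, compactly supported law. Such a convolution preserves both identities. Thus $\sum\varphi(y)$ takes the same positive value on all cosets of $\Gamma$, and $\sum y\,\varphi(y)=0$ on each of them.

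The map $\pi$ sends $\{z\in\Lambda:z_m=a\}$ bijectively onto a coset of $\Gamma$. The set $J_z$ has centroid $w\cdot z=a-(\pi z)_m$. So all cells of the partition have the same measure, and the cell indexed by $a$ has centroid $a$. For $x\in J_z$ this gives $\sum_mw_mc_m(x)=w\cdot z$, whence $|u(x)|\le\tau/2$.

Also $|x-z_m|\le\tau/2+|(\pi z)_m|$, and $\pi z$ lies in the support of (2). This yields the diameter bound. Finally, cells of equal measure that tile the line and stay within a bounded distance of their labels in $h_m\mathbb Z$ must have measure $h_m$. □

**Proof of the upper bounds in Theorem 3.** The case $M=1$ follows from Proposition 1, so let $M\ge2$.

(i) Put $\varepsilon=n^{-2/(d+4+d/S_M)}$, $\rho=\varepsilon^{1/S_M}$ and $h=\sqrt{\rho\varepsilon}$. Then $1/(nh^d)=\varepsilon^2$. Choose the parameters as follows:

- $w_m$ is proportional to $2^{-m}\rho^{S_{m-1}}$; the normalizing factor lies in $[1,2]$.
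- $\tau_m$ is the largest number $2^i$, $i\in\mathbb Z$, not exceeding $2^{-m}h\rho^{qS_{m-1}/2}$.
- $h_m=\tau_m/w_m$.

Each ratio $\tau_m/\tau_{m+1}$ is an integer. Hence $\tau=\tau_M$, and the vectors $\lambda^m=\tau_m(e_m/w_m-e_{m+1}/w_{m+1})$ form a basis of $\Lambda\cap E$. For the product partitions, Lemma 3 gives $V_m=h_m^d$, $D_1\le Ch$, and $D_m\le C(h+\tau_{m-1}/w_m)$ for $m\ge2$. Using $S_m=1+qS_{m-1}$ and $qd/4=1+d/2$, we obtain
$$
\tau_M\le\varepsilon,\qquad\tau_{m-1}^2/w_m\le2^{2-m}\varepsilon,\qquad w_mh_m^{-d/2}\le C2^{-m}h^{-d/2}.
$$
By Lemma 1 the risk is at most $C\varepsilon^2$, with $C$ independent of $M$.

(ii) Put $\varepsilon=n^{-2/(d+4+d/M)}$, $b=\lceil\varepsilon^{-1/(2M)}\rceil$, $w_m=1/M$ and $h_m=\varepsilon b^{M-m}(b+1)^{m-1}$. Then $\tau=\varepsilon/M$.

By Gauss's lemma, an integer polynomial vanishes at $(b+1)/b$ exactly when it is divisible by $bx-(b+1)$ in $\mathbb Z[x]$. So the vectors $(b+1)h_me_m-bh_{m+1}e_{m+1}$ form a basis of $\Lambda\cap E$. Lemma 3 gives $D_m\le C_M\sqrt\varepsilon$, and $h_m\ge\varepsilon^{(1+1/M)/2}$. By Lemma 1 the risk is at most $C_M\varepsilon^2$. □

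### A.2. Consequences of a small risk

Fix an even $C^\infty$ function $\beta$ with values in $[0,1]$, equal to $1$ on $3Q$ and to $0$ outside $4Q$. Define
$$
f_0=\beta\Big/\!\int\beta,\qquad f_i(x)=(1+x_i/2)f_0(x)\quad(1\le i\le d),\qquad g(x)=\beta(x)\,(1,x)\in\mathbb R^{d+1}.
$$
We choose $L_0(d)$ so that $f_0,\dots,f_d\in\mathcal F$. In what follows $X$ is uniform on $Q$.

**Lemma 4.** *Suppose that a nonrandom design satisfies*
$$
\frac1n+\sum_{i=0}^d\mathbb E_{f_i}\|\widehat f-f_i\|^2\le\varepsilon^2, \tag{5}
$$
*and let $\Delta=\sum_mw_m\|\Pi_mg-g\|^2$. Then:*

(a) $\|Kg-g\|\le C\varepsilon$ *and* $\Delta\le C\varepsilon$.

(b) $\mathbb E\int K(x,X)\min(|x-X|,1)^2dx\le C\Delta$.

(c) $\sum_mw_m^2\,\mathbb E|A_m(X)|^{-1}\le\mathbb E\|K(\cdot,X)\|^2\le Cn\varepsilon^2$.

(d) $n\varepsilon^2\ge c\Delta^{-d/2}$. *In particular, $n\varepsilon^{2+d/2}\ge c$, that is, $\varepsilon^2\ge cr_n$.*

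**Proof.** (a) The coordinates of $g$ are linear combinations of the $f_i$, which gives the first bound. The $\Pi_m$ are orthogonal projections, so $\Delta=\langle g,g-Kg\rangle$.

(b) We have $\iint K(x,y)|g(x)-g(y)|^2dx\,dy=2\Delta$. It remains to check that $|g(x)-g(y)|\ge c\min(|x-y|,1)$ for $y\in Q$. This is clear if $x\in3Q$. Otherwise $|x-y|\ge1$, and both $1-\beta(x)$ and $\beta(x)|x-y|$ are at most $C|g(x)-g(y)|$. Their sum is at least one.

(c) The first inequality holds because $K_m\ge0$. The integrated variance at $f_0$ is
$$
\frac1n\Big(\int\|K(\cdot,y)\|^2f_0(y)\,dy-\|Kf_0\|^2\Big).
$$
Now use $f_0\ge c$ on $Q$, $\|Kf_0\|\le C$ and $n\varepsilon^2\ge1$.

(d) Since $n\varepsilon^2\ge1$, we may assume that $\Delta$ is small. By (b) and Markov's inequality, $K(\cdot,X)$ has expected mass at least $1/2$ within distance $C\sqrt\Delta$ of $X$. Apply the Cauchy–Schwarz inequality and (c). □

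A random design with risk $R$ has a realization satisfying (5) with $\varepsilon^2=1/n+CR$. By (d) and $1/n=o(r_n)$, we have $R\ge c\varepsilon^2$. It is therefore enough to bound $\varepsilon$ from below, and the term $r_n$ in every lower bound is already proved. We may also assume that $\varepsilon$ is below any fixed small constant, since otherwise the bounds are trivial.

**Proof of the lower bound for $R_{\rm iid}$.** Independence gives $\mathbb E\|Kg-g\|^2\ge\mathbb E\Delta/M$, where the expectation is over the design. Thus $\mathbb E\Delta\le CMR$, and the realization can be chosen to satisfy $\Delta\le CM\varepsilon^2$ as well. Lemma 4(d) gives $n\varepsilon^2\ge c(M\varepsilon^2)^{-d/2}$, as required. □

### A.3. Lower bounds for convex cells

Suppose the cells are convex, and let $D_m(x)=\operatorname{diam}A_m(x)$. The uniform law on a convex body of diameter $D$, projected on a diameter, has density at most $d/D$. To see this, compare the body with the two cones joining a section to the ends of the diameter. Hence at least half of the volume lies at distance at least $D/(4d)$ from any given point. Lemma 4(a,b) yields
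$$
\sum_mw_m\,\mathbb E\min(D_m(X),1)^2\le C\varepsilon. \tag{6}
$$
Put $u_m(x)=(c_m(x)-x)\mathbb 1\{D_m(x)\le1/8\}$ and $\tilde u=\sum_mw_mu_m$. Since $g(x)=(1,x)$ on $3Q$ and $g$ is bounded,
$$
|\tilde u|\le|Kg-g|+C\sum_mw_m\mathbb 1\{D_m>1/8\}\quad\text{on }Q. \tag{7}
$$
In particular, $\int_Q|\tilde u|\le C\varepsilon$.

**Proof of Theorem 1(ii).** Let $\kappa\ge1$ be a large constant, $r=\kappa\varepsilon$ and $\delta=\kappa^2M\varepsilon$. Call a cell *thick* if it meets $Q/4$, has diameter at most $1/8$, and contains a ball of radius $\delta$. Let $B_m$ be the union of the thick cells of the $m$th partition. We claim that
$$
\sum_mw_m|B_m|\le C/\kappa, \tag{8}
$$
with $C$ independent of $\kappa$.

We may assume that a thick cell exists, so that $r\le\delta\le1/16$. Let $\Sigma$ be the union of the boundaries of all thick cells, and put $\phi=(1-\operatorname{dist}(\cdot,\Sigma)/r)_+$. This function is supported in $Q$.

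The $r$-neighborhood of the boundary of a thick cell $A$ lies between the dilates of $A$ by $1\pm r/\delta$ about the center of its ball. Its volume is therefore at most $C|A|r/\delta$. Summing over cells and partitions gives $\int\phi\le CMr/\delta=C/\kappa$.

For a convex cell $A$ with centroid $c_A$ and outer normal $\nu$, the divergence theorem gives
$$
\int_A\nabla\phi\cdot(x-c_A)\,dx=\int_{\partial A}\phi\,(x-c_A)\cdot\nu-d\int_A\phi .
$$
The boundary term is nonnegative, and it equals $d|A|$ if $A$ is thick. Sum over the cells of diameter at most $1/8$, with weights $w_m$:
$$
d\sum_mw_m|B_m|\le\frac1r\int_Q|\tilde u|+d\int\phi\le C/\kappa .
$$
This proves (8).

Let $\zeta_m$ be the volume of the set of $x\in Q/4$ whose $m$th cell is not thick and has diameter at most $\kappa\sqrt\varepsilon$. By (6) and (8), we can fix $\kappa$ so that $\sum_mw_m\zeta_m\ge4^{-d}/2$ whenever $\kappa\sqrt\varepsilon\le1/8$.

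These cells contain no ball of radius $\delta$. By John's theorem, a convex body lies between an ellipsoid and its concentric dilate by $d$. So they have width at most $2d\delta$, and volume at most $C\delta\varepsilon^{(d-1)/2}$. Lemma 4(c) and the Cauchy–Schwarz inequality give
$$
n\varepsilon^2\ge\frac{c\sum_mw_m^2\zeta_m}{\delta\varepsilon^{(d-1)/2}}\ge\frac{c}{M^2\varepsilon^{(d+1)/2}} .
$$
Hence $\varepsilon^2\ge c(nM^2)^{-4/(d+5)}$. □

**Proof of the lower bound for $R_{\rm box}$.** Keep $r$ and $\delta$ as above. Call a box *$i$-thick* if it meets $Q/4$, has diameter at most $1/8$, and has $i$th side at least $2\delta$. On a line parallel to the $i$th axis, the boxes induce a partition into intervals. On each interval, the $i$th coordinate of $u_m$ is either its one-dimensional centroid error or zero.

Apply the preceding divergence argument in dimension one to each such line meeting $Q$, and integrate over the lines. This gives (8) for the $i$-thick boxes, for each $i$. For large $\kappa$, it follows with (6) that $K(\cdot,X)$ has expected mass at least $4^{-d}/2$ in $X+[-2\delta,2\delta]^d$. The Cauchy–Schwarz inequality and Lemma 4(c) give $n\varepsilon^2\ge c(M\varepsilon)^{-d}$, as required. □

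**Proof of the lower bound in Theorem 2.**

*1. Averaging over translations.* Given the design, let $\mathcal R(z)$ be the sum of the mean integrated squared errors at the densities $f_i(\cdot-z)$. By Fatou's lemma, some realization satisfies
$$
\liminf_{T\to\infty}T^{-d}\int_{TQ}\mathcal R(z)\,dz\le(d+1)R .
$$
Put $\varepsilon^2=1/n+2(d+1)R$. Then (5) holds at some translate, so Lemma 4 and (6) apply there.

The diameters $D_m$ are now constants. By (6), the grids with $D_m>1/8$ have total weight at most $C\varepsilon$. Every translate of (7) then gives $\int_{z+Q}|\tilde u|^2\le C(\mathcal R(z)+\varepsilon^2)$. Write $\langle\cdot\rangle$ for the limit of averages over large cubes, which exists for products of two bounded periodic functions. We obtain $\langle|\tilde u|^2\rangle\le C\varepsilon^2$.

*2. Separating the directions.* For a unit vector $\omega$, taken up to sign, let $G_\omega$ be the set of grids with $D_m\le1/8$ that have a family of faces normal to $\omega$. Let $J_\omega$ be its cardinality and $W_\omega$ its weight. Each such grid belongs to exactly $d$ of these sets.

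For $m\in G_\omega$, write the corresponding form as $\omega\cdot x/\delta_m+\theta_m$, where the spacing $\delta_m>0$ depends on $\omega$. Its dual edge has component $\delta_m$ along $\omega$. If two forms have nonparallel gradients, then $\langle s(\ell)s(\ell')\rangle=0$. So the terms of (1) with different normals are orthogonal, and
$$
\sum_\omega\langle U_\omega^2\rangle\le C\varepsilon^2,\qquad U_\omega(t)=\sum_{m\in G_\omega}w_m\delta_m\,s(t/\delta_m+\theta_m).
$$
The function $U_\omega$ is bounded and has slope $-W_\omega$ between its jumps. Grid $m$ contributes $1/\delta_m$ upward jumps per unit length, each of size $w_m\delta_m$. A jump of size $a$ increases $U_\omega^3$ by at least $a^3/4$, and merging coincident jumps only increases this bound. Between jumps, $(U_\omega^3)'=-3W_\omega U_\omega^2$. Since $U_\omega^3$ is bounded, its increases and decreases balance on average, so
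$$
\langle U_\omega^2\rangle\ge\frac1{12W_\omega}\sum_{m\in G_\omega}w_m^3\delta_m^2 . \tag{9}
$$

*3. Bias against variance.* Call a grid *small* if $D_m\le h:=C\sqrt\varepsilon$. By (6), we can choose $C$ so that the other grids have weight at most $1/8$, and we may assume $h\le1/8$. From now on, keep only the directions in which small grids carry at least half of $W_\omega>0$. The small grids contribute at least $7d/8$ to $\sum_\omega W_\omega$, of which at most $d/8$ is in discarded directions. The directions kept thus satisfy $\sum_\omega W_\omega\ge3d/4$.

Let $\delta_\omega$ be a weighted median of the spacings of the small grids in $G_\omega$. Those with $\delta_m\ge\delta_\omega$ have weight at least $W_\omega/4$, so their cubed weights add up to at least $(W_\omega/4)^3/J_\omega^2$. By (9),
$$
\sum_\omega W_\omega^2\delta_\omega^2/J_\omega^2\le C\varepsilon^2 . \tag{10}
$$
Let $K^\omega=\sum w_mK_m$, the sum being over the small grids of $G_\omega$ with $\delta_m\le\delta_\omega$. Then $K^\omega(\cdot,y)$ has mass at least $W_\omega/4$. It is supported in $\{x:|x-y|\le h,\ |\omega\cdot(x-y)|\le\delta_\omega\}$, which has volume at most $Ch^{d-1}\delta_\omega$. Moreover $\sum_\omega(K^\omega)^2\le d^2K^2$. The Cauchy–Schwarz inequality and Lemma 4(c) give
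$$
\sum_\omega W_\omega^2/\delta_\omega\le Cn\varepsilon^2h^{d-1}. \tag{11}
$$
Finally, $\sum_\omega J_\omega\le dM$. By the Cauchy–Schwarz inequality, and then Hölder's inequality with (10) and (11),
$$
\frac cM\le\sum_\omega\frac{W_\omega^2}{J_\omega}\le\sum_\omega\Big(\frac{W_\omega^2\delta_\omega^2}{J_\omega^2}\Big)^{1/3}\Big(\frac{W_\omega^2}{\delta_\omega}\Big)^{2/3}\le C\big(n^2\varepsilon^{d+5}\big)^{1/3}.
$$
Hence $\varepsilon^2\ge c(nM^{3/2})^{-4/(d+5)}$. □

### A.4. Lower bounds for arbitrary cells

The cells containing $X$ must together locate it to within about $\varepsilon$. We bound the information that each cell can supply.

We write $H$ for entropy and use three standard consequences of Gibbs' inequality (Cover and Thomas, 2006):

- $H(Z)\le\mathbb E\log(1/P(Z))$ for every sub-probability $P$.
- A $\mathbb Z^d$-valued vector $\xi$ has $H(\xi)\le d\log(1+\mathbb E|\xi|)+C$.
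- An $\mathbb R^d$-valued vector $\xi$ has differential entropy at most $d\log\mathbb E|\xi|+C$.

Since $X$ has differential entropy zero, the third fact gives, for any function $Y$ of a discrete variable $Z$,
$$
H(Z)\ge I(X;Z)\ge-d\log\mathbb E|X-Y|-C. \tag{12}
$$

**Proof of the lower bounds in Theorem 3.** Order the weights so that $w_1\ge w_2\ge\cdots$.

*1. Labels.* Let $Z_m=A_m(X)$ if at least half of this cell lies in $4Q$, and let $Z_m=*$ otherwise. In the first case let $Y_m$ consist of the last $d$ coordinates of $\Pi_mg(X)$. In the second case let $Y_m=0$. Thus $Y_m$ is a function of $Z_m$.

If $Z_m=*$, then $\Pi_m\beta(X)\le1/2$, so $|\Pi_mg(X)-g(X)|\ge1/2$. Hence $\sum_mw_m\mathbb P(Z_m=*)\le4\Delta$, and Lemma 4(a) gives
$$
\sum_mw_m\mathbb E|Y_m-X|^2\le C\varepsilon,\qquad\mathbb E\Big|\sum_mw_m(Y_m-X)\Big|\le C\varepsilon . \tag{13}
$$

*2. Information in one label.* The cells that occur as values of $Z_m$ have total volume at most $2\cdot4^d$. Take $P(A)=4^{-d-1}|A|$ and $P(*)=1/2$. Jensen's inequality and Lemma 4(c) give
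$$
H(Z_m)\le\log(Cn\varepsilon^2/w_m^2).
$$
Let $T=\lfloor X/\sqrt\varepsilon\rfloor\in\mathbb Z^d$, so that $|H(T)-\frac d2\log(1/\varepsilon)|\le C$. By (13), $\mathbb E\big|T-\lfloor Y_m/\sqrt\varepsilon\rfloor\big|\le Cw_m^{-1/2}$. It follows that $H(T\mid Z_m)\le\frac d2\log(1/w_m)+C$. Therefore
$$
H(Z_m\mid T)=H(Z_m)+H(T\mid Z_m)-H(T)\le\frac d2\Big[B+(q-1)\log\frac1{w_m}\Big],
$$
where $B=\frac2d\log(Cn\varepsilon^{2+d/2})$. By Lemma 4(d), we can take $C$ large enough that $B\ge0$.

*3. The first $j$ labels.* Put
$$
I_j=\sum_{m\le j}\Big[B+(q-1)\log\frac1{w_m}\Big],\qquad W_j=\sum_{m>j}w_m .
$$
Then
$$
H(Z_1,\dots,Z_j)\le H(T)+\sum_{m\le j}H(Z_m\mid T)\le\frac d2\Big(\log\frac1\varepsilon+I_j\Big)+C.
$$
Suppose $W_j\le1/2$, and let $Y=\sum_{m\le j}w_mY_m/(1-W_j)$. By (13) and the Cauchy–Schwarz inequality applied to the terms $m>j$,
$$
\mathbb E|Y-X|\le C\big(\varepsilon+\sqrt{W_j\varepsilon}\big)\le C\sqrt{\varepsilon(W_j+\varepsilon)} .
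$$
Inserting this in (12) yields
$$
\log\frac1{W_j+\varepsilon}\le I_j+C . \tag{14}
$$
This is trivial when $W_j>1/2$, so it holds for all $0\le j\le M$.

*4. Equal weights.* With $j=M$, (14) reads $\log(1/\varepsilon)\le MB+C_M$. This is $n\varepsilon^{2+d/2+d/(2M)}\ge c_M$, which proves (ii).

*5. General weights.* Let $B'=B+C'$, with $C'$ a large constant. Suppose that $I_j\le B'S_j$, as is true for $j=0$, and that $W_j>\varepsilon$. Some $k\ge1$ with $j+k\le M$ satisfies $w_{j+k}\ge2^{-k}W_j$. By (14) and the ordering of the weights, $\log(1/w_m)\le I_j+Ck$ for $j<m\le j+k$. Hence
$$
I_{j+k}\le\big(1+k(q-1)\big)I_j+kB+Ck^2\le q^kB'S_j+B'S_k=B'S_{j+k},
$$
where we used $S_k\ge2^k-1\ge\max(k,k^2/2)$.

Repeating this step, we reach an index $j\le M$ with $W_j\le\varepsilon$ and $I_j\le B'S_M$. Then (14) gives $\log(1/\varepsilon)\le(B+C)S_M$, that is,
$$
n\,\varepsilon^{2+d/2+d/(2S_M)}\ge c .
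$$
No constant here depends on $M$, which proves (i). □
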